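# Tensor Train Rounding in Polylogarithmic Depth using Khatri–Rao Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding a tensor train (TT) of order $d$, mode size $n$ and rank $r$ costs $O(dnr^3)$ flops, spent in sweeps that visit the cores one after another. This paper shows that the sweeps can be removed while the cost stays cubic in the rank. We give a randomized algorithm that uses $\tilde O(d(n+d)r^3)$ flops, and whose longest chain of dependent $r\times r$ matrix operations has polylogarithmic length. For $n\gtrsim d$ this is the sequential cost up to logarithmic factors. The algorithm attains the error bound of deterministic TT-rounding up to a factor $1+\gamma$, at a cost logarithmic in $1/\gamma$. It meets a prescribed tolerance on every run, and it needs no assumption on conditioning or on the decay of correlations. The method uses a tree of Khatri–Rao product (KRP) sketches as a preconditioner for the Gram matrix recurrence. We prove that sketches of width $O(d)$, independent of all ranks, make every Gram matrix converge superlinearly in the relative sense. For lossless rounding we obtain polylogarithmic depth with $O(dnr^3\log r)$ flops for every mode size.

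## 1. Introduction

Sums and products of TT-tensors have inflated ranks, so computations in the TT format depend on rounding. The standard algorithm [20] orthogonalizes the cores in one sweep and truncates them in a second. Randomized algorithms [4, 5, 10] make the steps cheaper, but each step still waits for its neighbor.

Al Daas, Ballard, Grigori, Martinez Aguilar, Saibaba and Verma [5] observe that much of a KRP sketch can be computed independently for each core. They suggest this as a route to rounding algorithms that are parallel across the cores, and leave the problem open.

The obstacle is that the correct truncation at one bond depends on all the cores, through two Gram matrices. These matrices obey a linear recurrence of dimension $r^2$. One step of the recurrence costs $O(nr^3)$ flops, but composing steps for a parallel prefix computation costs $O(r^6)$. One can instead represent a segment of the train by $w$ sketched $r\times r$ matrices and merge two segments with $w$ matrix products. However, a sketch that captures the dominant subspaces must be at least as wide as the target rank $\ell$. The cost is then quartic when $\ell$ is comparable to $r$.

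We use sketches that may be far too narrow to capture these subspaces, and we correct them by iteration.

**Contributions.**

1. We give an algorithm that computes all Gram matrices of a TT-tensor to any relative accuracy in the Loewner order. It has polylogarithmic depth and uses $\tilde O(d(n+d)r^3)$ flops (Sections 3.1 and 3.2).
2. We derive fixed-rank and adaptive-rank rounding algorithms with the same cost and essentially the deterministic guarantees (Theorem 3.1). Randomness affects the running time, but not the validity of the error and rank bounds.
3. We prove that sketches of width $w$ reduce the mean square relative error like $(3d/w)^m/m!$ in $m$ rounds (Theorem 3.2). The rate does not depend on the ranks, the mode sizes or the entries of the cores.
4. For small mode sizes we give a trade-off between work and depth, and a nearly work-efficient algorithm for lossless rounding (Section 4).

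All results are in exact arithmetic. When $n\ll d$, approximate rounding in polylogarithmic depth costs a factor of about $d/n$ more than a sweep. We do not know whether this factor is necessary.

**Related Work.** The parallel algorithms of [3, 6] distribute each core over the processors and treat the cores in sequence. Our final truncation is the Gram-SVD truncation of [6], and its analysis adapts the projection argument of [16]. Hierarchical Tucker tensors on balanced trees can be truncated in logarithmic depth [17], but converting a train to a balanced tree can square the ranks. Methods from physics split the train into segments and iterate local updates [14, 22]. We know of no worst-case guarantee for them with a number of steps sublinear in $d$.

Cazeaux, Dupuy and Figueroa Justiniano [10] prove quasi-optimality of randomized rounding with TTStack sketches, whose contraction is a sweep. Our tree sketch is the recursive TensorSRHT of Ahle et al. [7], with complex phases as in [23]. Fourth-moment calculations for tensor sketches appear in [9, 10]. These works use sketches as embeddings, injections or estimators.

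Our iteration has the form of parareal and of multigrid reduction in time [13, 19]. Richardson iteration is used in a similar way to reduce error in derandomization [2, 12, 21], with dyadic shortcuts in [11]. The usual analyses rely on a coarse propagator that is close to the exact one. Ours need not be close. For example, it may map a matrix to one of rank $w$ when the exact image has rank $r\gg w$. The new ingredient is a second-moment functional that multiplies over disjoint segments and decreases from round to round nonetheless. Section 4.2 uses the rank concentration argument from polynomial identity testing [1, 15].

## 2. Background

### 2.1. Notation

We write $\otimes$ for the Kronecker product, $\odot$ for the KRP, $A^*$ for the conjugate transpose, and $\preceq$ for the Loewner order. The norm of a tensor is its Frobenius norm. Multi-indices are ordered lexicographically, so Kronecker factors appear in the order of the modes. We write $(a,b]=\{a+1,\dots,b\}$. The notation $\tilde O$ hides logarithmic factors.

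### 2.2. Tensor Train

Let $\mathcal X=[\mathcal X_1,\dots,\mathcal X_d]$ be a nonzero real TT-tensor with $d\ge2$, mode sizes $n_k\le n$, and ranks $r_k\le r$, where $r_0=r_d=1$. In terms of the slices $A_k(i)=\mathcal X_k(:,i,:)$,
$$\mathcal X(i_1,\dots,i_d)=A_1(i_1)\cdots A_d(i_d).$$
The unfolding of the first $k$ modes factors as $X_{(1:k)}=V_kH_k$. The rows of $V_k$ are the products $A_1(i_1)\cdots A_k(i_k)$, and the columns of $H_k$ are the products of the remaining slices.

The left Gram matrices $G_k=V_k^TV_k$ satisfy
$$G_0=1,\qquad G_k=\Phi_k(G_{k-1}),\qquad \Phi_k(Z)=\sum_{i=1}^{n_k}A_k(i)^TZA_k(i). \tag{2.1}$$
Each map $\Phi_k$ preserves the Loewner order, and $G_d=\|\mathcal X\|^2$. The right Gram matrices $G'_k=H_kH_k^T$ are the left Gram matrices of the reversed train with transposed slices.

### 2.3. TT-Rounding

Define the tails
$$t_k(\ell)^2=\sum_{j>\ell}\sigma_j(X_{(1:k)})^2 .$$
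For target ranks $\ell_k$, deterministic rounding [20] returns $\mathcal Y$ with
$$\|\mathcal X-\mathcal Y\|^2\le\sum_{k=1}^{d-1}t_k(\ell_k)^2. \tag{2.2}$$
Every tensor with these ranks has error at least $\max_kt_k(\ell_k)$, so $\mathcal Y$ is optimal within a factor $\sqrt{d-1}$. For a relative tolerance $\varepsilon$, each bond is truncated at the threshold $\varepsilon\|\mathcal X\|/\sqrt{d-1}$.

### 2.4. Parallel Cost

A *matrix operation* is a sum, scalar multiple, product, eigendecomposition or SVD of matrices with at most $r$ rows and columns. As usual, the first two are charged $O(r^2)$ flops and the others $O(r^3)$. The *work* of an algorithm is its total number of flops. Its *depth* is the length of its longest chain of dependent matrix operations. A sweep has depth at least $d-1$, regardless of the number of processors.

## 3. Parallel TT Rounding Algorithms using KRPs

We first sketch every dyadic segment of the train (Section 3.1). We then use these sketches to solve (2.1) iteratively (Section 3.2). Once the Gram matrices are known, all bonds are truncated at the same time (Section 3.3). The proofs follow in Sections 3.4 and 3.5.

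In Sections 3.1, 3.2 and 3.4 we assume that $d$ and all $n_k$ are powers of two. This can be arranged by adding zero slices and by appending cores whose only slice is the identity. The padding at most doubles $d$ and $n$, and it leaves the Gram matrices unchanged.

### 3.1. Partial contractions on a tree

A *node* is a dyadic interval $v=(a,b]\subseteq(0,d]$. Nodes of length one are *leaves*. Each of the $d-1$ other nodes is *internal*, with left half $v'$ and right half $v''$.

Fix a width $w$ that is a power of two. A *test matrix* with $p$ rows is a matrix
$$\Omega=\Lambda FJ\in\mathbb C^{p\times w}.$$
Here $\Lambda$ is diagonal with independent entries uniform on $\{\pm1,\pm\mathrm i\}$, and $F$ is the $p\times p$ Walsh–Hadamard matrix with entries $\pm1$. The columns of $J$ are independent, uniformly chosen coordinate vectors, independent of $\Lambda$.

Each node $v=(a,b]$ receives a list of $r_a\times r_b$ matrices $K_v(t)$.

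---
**Algorithm 1.** Tree contraction with KRP sketches

1. For each leaf $v=(k-1,k]$, set $K_v(i)=A_k(i)$ for $1\le i\le n_k$.
2. For each internal node $v$, in order of increasing length:
   - Draw independent test matrices $\Omega'_v$ and $\Omega''_v$, with one row for each matrix in the lists of $v'$ and $v''$ respectively.
   - For $1\le t\le w$, set
$$K_v(t)=\frac1{\sqrt w}\Big(\sum_p\Omega'_v(p,t)K_{v'}(p)\Big)\Big(\sum_q\Omega''_v(q,t)K_{v''}(q)\Big).$$
3. Return the maps $\Psi_v(Z)=\sum_tK_v(t)^*ZK_v(t)$.

---

Each merge is a sketch with the two-factor KRP $\Omega'_v\odot\Omega''_v$. At the leaf $(k-1,k]$ we have $\Psi_v=\Phi_k$.

**Computational cost.** With the fast Walsh–Hadamard transform, one merge uses $O((n+w)\log(n+w))$ matrix additions and scalings, and $w$ matrix products. Nodes of equal length are processed together. The work and depth of Algorithm 1 are therefore
$$O\big(d(n+w)r^2(r+\log(n+w))\big)\quad\text{and}\quad O\big(\log d\,\log(n+w)\big). \tag{3.1}$$

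### 3.2. Gram Matrix Algorithm

We maintain Hermitian approximations $Z_k$ to $G_k$. In each round, the residuals of (2.1) are computed exactly at all cores. They are then carried along the train by the sketched maps, following the pattern of a parallel prefix sum [8].

For $1\le b\le d$, let $v(b)=(a,b]$ be the longest node that ends at $b$. Either $a=0$, or $v(a)$ is longer than $v(b)$.

---
**Algorithm 2.** Parallel Gram matrices, with accuracy $0<\alpha\le1$ and width $w$

1. Set $Z_0=\hat G_0=G_0$ and $Z_1=\dots=Z_d=0$.
2. Run Algorithm 1 with fresh random matrices.
3. For each leaf $v=(k-1,k]$, set $R_v=\Phi_k(Z_{k-1})-Z_k$.
4. For each internal node $v$, in order of increasing length, set $R_v=\Psi_{v''}(R_{v'})+R_{v''}$.
5. Set $C_0=0$. For each $b\ge1$, in order of decreasing length of $v(b)=(a,b]$, set $C_b=\Psi_{v(b)}(C_a)+R_{v(b)}$.
6. For each $k\ge1$, set $Z_k\leftarrow Z_k+C_k$ and $\hat G_k=\operatorname{Re}Z_k$.
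7. Return $\{\hat G_k\}$ if
$$e^{-\alpha/d}\hat G_k\preceq\Phi_k(\hat G_{k-1})\preceq e^{\alpha/d}\hat G_k\qquad\text{for }1\le k\le d. \tag{3.2}$$
Otherwise go to line 2.

---

**Computational cost.** A *round* is one pass through lines 2–7. Besides calling Algorithm 1, it applies $O(d)$ maps $\Psi_v$ in $O(\log d)$ stages. Each application uses $O(n+w)$ products and one sum, formed along a binary tree. The tests (3.2) are independent eigenvalue computations. One round therefore obeys the bounds (3.1).

### 3.3. Fixed Rank and Adaptive Rank Algorithms

In this section $d$ is the original order, and $\bar d<2d$ is its padded value.

---
**Algorithm 3.** Parallel TT-rounding, with $0<\gamma<1$ and either ranks $\{\ell_k\}$ or a tolerance $0<\varepsilon<1$

1. Set $\alpha=\gamma/(2d)$. Let $w$ be the least power of two with $w\ge3(n+2\bar d)$.
2. Apply Algorithm 2 to the train and to its reversal, obtaining $\hat G_k$ and $\hat G'_k$.
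3. For $1\le k<d$, in parallel:
   - Set $L_k=\hat G_k^{1/2}$ and $L'_k=(\hat G'_k)^{1/2}$. Compute the SVD of $L_kL'_k$ and the tails $\hat t_k(\ell)^2=\sum_{j>\ell}\sigma_j(L_kL'_k)^2$.
   - For fixed ranks, replace $\ell_k$ by $\min\{\ell_k,\operatorname{rank}(L_kL'_k)\}$.
   - For a tolerance, take the least $\ell_k$ with $\hat t_k(\ell_k)^2\le\tau^2$, where $\tau^2=e^{-2\alpha d}\varepsilon^2\hat G_d/(d-1)$.
   - Let $U_k\Sigma_kW_k^T$ be the SVD truncated to rank $\ell_k$.
4. Return the TT-tensor $\mathcal Y$ with slices
$$\mathcal Y_k(:,i,:)=\big(U_{k-1}^TL_{k-1}\big)\,A_k(i)\,\big(L'_kW_k\Sigma_k^{-1}\big),$$
omitting the left factor for $k=1$ and the right factor for $k=d$.

---

**Theorem 3.1.** *Statements (a) and (b) hold on every run of Algorithm 3.*

*(a) Given target ranks $\{\ell_k\}$, the output has TT-ranks at most $\{\ell_k\}$, and*
$$\|\mathcal X-\mathcal Y\|\le(1+\gamma)\Big(\sum_{k=1}^{d-1}t_k(\ell_k)^2\Big)^{1/2}.$$

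*(b) Given a tolerance $\varepsilon$, the output satisfies $\|\mathcal X-\mathcal Y\|\le\varepsilon\|\mathcal X\|$. Its $k$-th rank is at most the least $\ell$ for which*
$$t_k(\ell)\le(1-\gamma)\frac{\varepsilon\|\mathcal X\|}{\sqrt{d-1}}.$$

*(c) Let $0<\delta<1$ and*
$$m=1+\frac{\log(dr/(\gamma\delta))}{\log(2+n/d)}.$$
*With probability at least $1-\delta$, the work is $O\big(m\,d(n+d)\,r^2(r+\log(n+d))\big)$ and the depth is $O\big(m\log d\,\log(n+d)\big)$.*

The cost does not depend on $\varepsilon$ or on any condition number. If $n\ge d$ and $\log n=O(r)$, the work exceeds that of a sweep by only the factor $O(m)$. This factor is constant once $n/d$ is at least a fixed positive power of $dr/(\gamma\delta)$.

**Table 1.** Costs of TT-rounding algorithms, with target rank $\ell$.

| Algorithm | Work | Depth | Error bound |
|---|---|---|---|
| TT-Rounding [20] | $O(dnr^3)$ | $\Omega(d)$ | (2.2) |
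| Rand-Orth-KRP [5] | $O(dnr^2\ell)$ | $\Omega(d)$ | known bounds exponential in $d$ |
| Parallel prefix for (2.1) | $O(dnr^4+dr^6)$ | $\tilde O(1)$ | (2.2) |
| Algorithm 3 | $\tilde O(d(n+d)r^3)$ | $\tilde O(1)$ | (2.2), up to $(1+\gamma)^2$ |

### 3.4. Analysis of the Gram iteration

For later use we allow any $r_0,r_d\le r$ and any real positive semidefinite starting matrix $G_0=V_0^TV_0$. The row index of $V_0$ is then an additional leading row index of every $V_k$. For a TT-tensor, $V_0=1$.

**Theorem 3.2.** *Algorithm 2 stops after at most $d$ rounds, and its output always satisfies*
$$e^{-\alpha}\hat G_k\preceq G_k\preceq e^{\alpha}\hat G_k,\qquad 1\le k\le d. \tag{3.3}$$
*For every $m\ge1$, the probability that it uses more than $m$ rounds is at most*
$$\frac{9d^3r^2}{\alpha^2}\;e^{3d/w}\;\frac{(3d/w)^m}{m!}. \tag{3.4}$$

The proof uses the following functional. For a random Hermitian matrix $N$, let
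$$\nu(N)=\big\|\mathbb E[N\otimes N]\big\|_2 .$$
It has three properties.

- **(P1)** For fixed unit vectors $x,y$, we have $\mathbb E|x^*Ny|^2\le\nu(N)$. Indeed, $|x^*Ny|^2=(x\otimes y)^*(N\otimes N)(y\otimes x)$.
- **(P2)** If $N$ and $N'$ are independent, then $\nu(N\otimes N')=\nu(N)\nu(N')$. After a permutation of factors, the relevant expectation is $\mathbb E[N\otimes N]\otimes\mathbb E[N'\otimes N']$.
- **(P3)** If $\mathbb E[N_i\otimes N_j]=0$ for all $i\ne j$, then $\nu(\sum_iN_i)\le\sum_i\nu(N_i)$, by the triangle inequality.

*Proof of Theorem 3.2.* We write the error as the compression of a random matrix that does not depend on the entries of the cores. We then bound $\nu$ of that matrix.

**Step 1: One merge.** For an internal node $v$, let
$$\Gamma_v=w^{-1/2}(\Omega'_v\odot\Omega''_v)^T,\qquad B_v=I-\Gamma_v^*\Gamma_v,\qquad \theta=3/w.$$
We claim that
$$\mathbb EB_v=0,\qquad\nu(B_v)\le\theta. \tag{3.5}$$

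Write $\Gamma_v^*\Gamma_v=\frac1w\sum_ty_ty_t^*$, where $y_t$ is the complex conjugate of column $t$ of the KRP. Condition on the two diagonal phase matrices. The vectors $y_t$ are then independent and identically distributed. Since $FF^T=pI$, each $y_ty_t^*$ has conditional mean $I$. Hence $\mathbb EB_v=0$, the cross terms between different columns vanish, and
$$\mathbb E[B_v\otimes B_v]=\frac1w\big(\mathbb E[y_1y_1^*\otimes y_1y_1^*]-I\big).$$

Without the conditioning, $y_1=g\otimes h$, where the entries of $g$ and $h$ are all independent and uniform on $\{\pm1,\pm\mathrm i\}$. The moment $\mathbb E[g_p\bar g_qg_{p'}\bar g_{q'}]$ is $1$ if $\{p,p'\}=\{q,q'\}$ as multisets, and $0$ otherwise. Thus $\mathbb E[gg^*\otimes gg^*]$ is a direct sum of all-ones blocks of order one or two, and it lies between $0$ and $2I$. The same holds for $h$. It follows that
$$0\preceq\mathbb E[y_1y_1^*\otimes y_1y_1^*]\preceq4I,$$
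which proves (3.5).

**Step 2: The sketch of a segment.** Set $S_v=I$ at the leaves and $S_v=\Gamma_v(S_{v'}\otimes S_{v''})$ at internal nodes. For $v=(a,b]$, induction gives
$$K_v(t)=\sum_{i_{a+1},\dots,i_b}S_v\big(t,(i_{a+1},\dots,i_b)\big)\,A_{a+1}(i_{a+1})\cdots A_b(i_b).$$
Let $M_v=S_v^*S_v$. Expanding the definition of $\Psi_v$ shows that, for every matrix $N$,
$$\Psi_v(V_a^TNV_a)=V_b^T(N\otimes M_v)V_b. \tag{3.6}$$

For an internal node $v$, put $T=S_{v'}\otimes S_{v''}$ and
$$\Delta_v=M_{v'}\otimes M_{v''}-M_v=T^*B_vT.$$
The matrix $B_v$ is independent of $T$. By (3.5), $\mathbb E[\Delta_v\mid T]=0$ and
$$-\theta\,(T^*T\otimes T^*T)\preceq\mathbb E[\Delta_v\otimes\Delta_v\mid T]\preceq\theta\,(T^*T\otimes T^*T).$$
Taking expectations and using (P2) gives $\nu(\Delta_v)\le\theta\,\nu(M_{v'})\nu(M_{v''})$. Since $M_v=T^*T-\Delta_v$, property (P3) then gives $\nu(M_v)\le(1+\theta)\,\nu(M_{v'})\nu(M_{v''})$. At the leaves $\nu(M_v)=1$, so induction yields
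$$\nu(M_v)\le(1+\theta)^{|v|-1},\qquad\nu(\Delta_v)\le\theta(1+\theta)^{|v|-2}. \tag{3.7}$$

**Step 3: The error after one round.** Let $E_k=G_k-Z_k$ be the error at the start of a round, and let $E_k^+=E_k-C_k$ be the error at its end. For a node $v=(a,b]$, define
$$D_v=E_b-\Psi_v(E_a)-R_v.$$
Line 3 and (2.1) give $D_v=0$ at the leaves. Line 4 gives, at internal nodes,
$$D_v=D_{v''}+\Psi_{v''}(D_{v'})+(\Psi_{v''}\Psi_{v'}-\Psi_v)(E_a). \tag{3.8}$$
Line 5, with $v(b)=(a,b]$, gives
$$E_b^+=D_{v(b)}+\Psi_{v(b)}(E_a^+),\qquad E_0^+=E_0=0. \tag{3.9}$$

By (3.8) and induction on the length of $v$, the matrix $D_v$ is a sum with one term for each internal node $u=(s,c]\subseteq v$. That term is obtained from $(\Psi_{u''}\Psi_{u'}-\Psi_u)(E_s)$ by applying, from left to right, the maps of nodes that partition $(c,b]$.

Every node contained in $(0,b]$ lies in $v(b)$ or in $(0,a]$. By (3.9) and induction on $b$, the same description therefore holds for $E_b^+$, with $u$ ranging over the internal nodes contained in $(0,b]$.

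Suppose that $E_k=V_k^TN_kV_k$ for Hermitian matrices $N_k$, with $N_0=0$. This holds before the first round, with $N_k=I$ for $k\ge1$. By (3.6), we get $E_b^+=V_b^TN_b^+V_b$, where
$$N_b^+=\sum_{\substack{u=(s,c]\subseteq(0,b]\\ u\text{ internal}}}N_s\otimes\Delta_u\otimes M_{u,b}. \tag{3.10}$$
Here $M_{u,b}$ is the Kronecker product of the matrices $M_v$ over a partition of $(c,b]$ into nodes. The partition depends only on $u$ and $b$, and $M_{u,b}=1$ if $c=b$.

**Step 4: Convergence.** We first check that (P3) applies to (3.10). Take two distinct internal nodes $u$ and $z$. Name them so that $u$ starts before $z$, or starts at the same point and is longer.

The term for $z$ involves only earlier rounds, nodes contained in $z$, and nodes to the right of $z$. It is therefore independent of $\Gamma_u$. The term for $u$ is linear in $B_u$, with coefficients independent of $\Gamma_u$. Averaging over $\Gamma_u$ first shows that the Kronecker product of the two terms, in either order, has mean zero.

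Within a single term, $N_s$ depends on earlier rounds, and the other factors depend on disjoint sets of nodes in the current round. All these factors are independent. Thus (P2), (P3) and (3.7) give
$$\nu(N_b^+)\le\theta\sum_{u=(s,c]\subseteq(0,b]}(1+\theta)^{b-s}\,\nu(N_s),$$
where the sum is again over internal nodes.

Run the iteration without its stopping test, and let $N_b^{(m)}$ be the matrix after $m$ rounds. Put $\mu_b^{(m)}=(1+\theta)^{-b}\nu(N_b^{(m)})$. Then
$$\mu_b^{(0)}\le1,\qquad\mu_b^{(m)}\le\theta\sum_{u=(s,c]\subseteq(0,b]}\mu_s^{(m-1)}.$$
Unrolling this inequality produces a sum over sequences of $m$ internal nodes, each entirely to the left of the preceding one. Such a sequence is determined by its set of nodes, so there are at most $\binom{d-1}{m}$ of them. Hence
$$\nu(N_b^{(m)})\le\binom{d-1}{m}\theta^m(1+\theta)^d\le e^{\theta d}\,\frac{(\theta d)^m}{m!}. \tag{3.11}$$

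**Step 5: The stopping test.** Let the columns of $Q_k$ be a real orthonormal basis for the range of $V_k$. There are at most $r$ of them, so (P1) gives
$$\mathbb E\|Q_k^TN_k^{(m)}Q_k\|_F^2\le r^2\,\nu(N_k^{(m)}).$$
Set $\eta=\alpha/(3d)$. By Markov's inequality, (3.11) and a union bound, the inequalities $\|Q_k^TN_k^{(m)}Q_k\|_2\le\eta$ hold for all $k$, except with probability at most (3.4).

On this event, $|x^TE_kx|\le\eta\|V_kx\|^2$ for every real $x$. Equivalently,
$$(1-\eta)G_k\preceq\hat G_k\preceq(1+\eta)G_k .$$
Since $\Phi_k$ preserves order, $\Phi_k(\hat G_{k-1})$ satisfies the same two inequalities. Moreover,
$$\frac{1+\eta}{1-\eta}\le1+\frac\alpha d\le e^{\alpha/d},$$
so the test (3.2) is passed. This proves (3.4). For $m=d$ the binomial coefficient in (3.11) is zero. The sample space is finite, so the algorithm always stops within $d$ rounds.

Finally, suppose that (3.2) holds. Applying $\Phi_k$ and inducting on $k$ gives
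$$e^{-k\alpha/d}\hat G_k\preceq G_k\preceq e^{k\alpha/d}\hat G_k .$$
In particular $\hat G_k\succeq0$, and (3.3) follows. ∎

The rank enters the convergence proof only in Step 5, as a prefactor. This is why a width independent of $r$ suffices.

**Remark 3.3 (Inner products).** Let $\mathcal X$ and $\tilde{\mathcal X}$ have the same mode sizes. Apply Algorithm 2 to the slices $[A_1(i)\;\;\tilde A_1(i)]$ and $\operatorname{diag}(A_k(i),\tilde A_k(i))$ for $k\ge2$. The exact Gram matrix at bond $k$ then has off-diagonal block $V_k^T\tilde V_k$. By (3.3), the computed block gives each value $x^TV_k^T\tilde V_ky$ with error at most $(e^\alpha-1)\|V_kx\|\|\tilde V_ky\|$. Thus all partial contractions of two trains, including $\langle\mathcal X,\tilde{\mathcal X}\rangle$, can be computed to high accuracy at the same cost.

### 3.5. Analysis of the truncation

We return to the original order $d$.

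**Lemma 3.4.** *Suppose that, for some $\alpha\ge0$, the matrices $\hat G_k$ and $\hat G'_k$ approximate $G_k$ and $G'_k$ as in (3.3), for $1\le k<d$. Then lines 3–4 of Algorithm 3 satisfy*
$$e^{-\alpha}\sigma_j(L_kL'_k)\le\sigma_j(X_{(1:k)})\le e^{\alpha}\sigma_j(L_kL'_k)\quad\text{for all }j,k, \tag{3.12}$$
*and*
$$\|\mathcal X-\mathcal Y\|^2\le e^{2\alpha(d-1)}\sum_{k=1}^{d-1}\hat t_k(\ell_k)^2. \tag{3.13}$$

*Proof.* Order eigenvalues decreasingly and pad them with zeros. Their monotonicity gives
$$\sigma_j(V_kH_k)^2=\lambda_j(H_k^TG_kH_k)\le e^\alpha\lambda_j(H_k^TL_k^2H_k)=e^\alpha\lambda_j(L_kG'_kL_k)\le e^{2\alpha}\sigma_j(L_kL'_k)^2 .$$
The lower bound in (3.12) is proved in the same way.

The tensor $\mathcal Y$ is obtained from $\mathcal X$ by inserting
$$P_k=L'_kW_k\Sigma_k^{-1}U_k^TL_k$$
at every bond. Since $L_kL'_kW_k=U_k\Sigma_k$, we have $L_kP_k=U_kU_k^TL_k$.

Let $\mathcal X^{(k)}$ be the tensor in which only $P_k,\dots,P_{d-1}$ have been inserted. Then $\mathcal X^{(d)}=\mathcal X$ and $\mathcal X^{(1)}=\mathcal Y$. The $k$-th unfoldings of $\mathcal X^{(k+1)}$ and $\mathcal X^{(k)}$ are $V_k\tilde H$ and $V_kP_k\tilde H$, for the same matrix $\tilde H$. Therefore
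$$\begin{aligned}
\|\mathcal X-\mathcal X^{(k)}\|^2&\le e^\alpha\|L_k(H_k-P_k\tilde H)\|_F^2\\
&=e^\alpha\|(I-U_kU_k^T)L_kH_k\|_F^2+e^\alpha\|U_kU_k^TL_k(H_k-\tilde H)\|_F^2\\
&\le e^{2\alpha}\|(I-U_kU_k^T)L_kL'_k\|_F^2+e^{2\alpha}\|V_k(H_k-\tilde H)\|_F^2\\
&=e^{2\alpha}\big(\hat t_k(\ell_k)^2+\|\mathcal X-\mathcal X^{(k+1)}\|^2\big).
\end{aligned}$$
Iterating over $k$ proves (3.13). ∎

*Proof of Theorem 3.1.* By Theorem 3.2, Lemma 3.4 applies on every run, with $\alpha=\gamma/(2d)$.

For (a), inequalities (3.12) and (3.13) bound the error by $e^{\alpha d}\big(\sum_kt_k(\ell_k)^2\big)^{1/2}$. We have $e^{\alpha d}=e^{\gamma/2}\le1+\gamma$.

For (b), inequality (3.13) and the choice of $\tau$ give
$$\|\mathcal X-\mathcal Y\|^2\le e^{-2\alpha}\varepsilon^2\hat G_d\le\varepsilon^2\|\mathcal X\|^2 .$$
Now suppose that $t_k(\ell)\le(1-\gamma)\varepsilon\|\mathcal X\|/\sqrt{d-1}$. By (3.3) and (3.12),
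$$\hat t_k(\ell)^2\le e^{3\alpha-2\gamma}\,\frac{\varepsilon^2\hat G_d}{d-1}\le\tau^2,$$
because $2\alpha d+3\alpha\le2\gamma$ for $d\ge2$. Hence the selected rank is at most $\ell$.

For (c), the choice of width gives $w=O(n+d)$ and $3\bar d/w\le(2+n/\bar d)^{-1}$. By (3.4), both calls to Algorithm 2 stop within $O(m)$ rounds with probability at least $1-\delta$. Each round obeys (3.1). Lines 3–4 add $O(dnr^3)$ flops and a constant number of stages of matrix operations. ∎

## 4. Small Mode Sizes

For $n\ll d$, the work in Theorem 3.1 is dominated by the tree sketches. We give two ways to reduce it.

### 4.1. Trading work for depth

**Corollary 4.1.** *Let $p$ be a power of two with $2\le p\le d$. The guarantees (a) and (b) of Theorem 3.1 can be met by an algorithm that, with probability at least $1-\delta$, has work $\tilde O(d(n+p)r^3)$ and depth $\tilde O(d/p)$.*

*Proof.* Divide the padded train into windows of $p$ cores and process the windows in order. On each window, run Algorithm 2 with width $8p$ and accuracy $\alpha p/\bar d$. Its starting matrix is the last matrix returned for the previous window.

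The accepted tests together are exactly (3.2) for the whole padded train, so (3.3) holds. By (3.4) and a union bound, every window stops within $O(\log(dr/(\gamma\delta)))$ rounds, with probability at least $1-\delta$. Apply (3.1) with $p$ in place of $d$, and truncate as before. ∎

Taking $p$ comparable to $\min\{n,d\}$ keeps the sequential work and reduces the depth by the factor $\min\{n,d\}$, both up to logarithmic factors.

### 4.2. Lossless rounding

If the aim is to remove redundant rank without changing the tensor, a single KRP column suffices for every $n$.

Draw independent standard Gaussian vectors $g_k\in\mathbb R^{n_k}$, and put $K_k=\sum_ig_k(i)A_k(i)$. Starting from $Z_k^{(-1)}=0$, compute for $j=0,\dots,\lfloor\log_2r\rfloor$
$$Z_0^{(j)}=1,\qquad Z_k^{(j)}=K_k^TZ_{k-1}^{(j)}K_k+\Phi_k\big(Z_{k-1}^{(j-1)}\big). \tag{4.1}$$
Let $\hat G_k$ be the last iterate, and obtain $\hat G'_k$ from the reversed train in the same way. Then apply lines 3–4 of Algorithm 3, keeping all nonzero singular values.

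**Theorem 4.2.** *With probability one, this procedure returns $\mathcal Y=\mathcal X$ with the minimal TT-ranks $\operatorname{rank}X_{(1:k)}$. Its work is $O(dnr^3\log(2r))$ and its depth is $O(\log(2r)\log(dn))$.*

*Proof.* For fixed $j$, the terms $\Phi_k(Z_{k-1}^{(j-1)})$ can be computed in parallel. The rest of (4.1) is a prefix composition of maps of the form $Z\mapsto K^TZK+C$. These maps are closed under composition, and one composition costs $O(1)$ matrix operations. A parallel prefix computation [8, 18] gives the stated work and depth.

We next show that $\hat G_k$ and $G_k$ have the same range. Regard $f=K_1\cdots K_k$ as a row vector of polynomials in the entries of $g_1,\dots,g_k$. Induction in (4.1) gives
$$Z_k^{(j)}=\sum_{\deg\mu\le j}(\partial_\mu f)^T(\partial_\mu f),$$
where $\mu$ runs over monomials and $\partial_\mu$ is the corresponding partial derivative. Every derivative takes values in the row space of $V_k$. The derivatives of order $k$ include all the rows of $V_k$.

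Give the monomials the graded lexicographic order. Call $\mu$ *new* if $\partial_\mu f$ is not a linear combination of earlier derivatives with rational-function coefficients. If $\mu$ is not new, differentiating such a relation shows that $x\mu$ is not new for any variable $x$. Thus every divisor of a new monomial is new.

The derivatives indexed by new monomials are linearly independent, so there are at most $r$ new monomials. They are squarefree, because $f$ has degree at most one in each variable. A squarefree monomial of degree $j$ has $2^j$ divisors. Every new monomial therefore has degree at most $\log_2r$.

It follows that the derivatives of order at most $\lfloor\log_2r\rfloor$ have rank equal to $\operatorname{rank}V_k$ over the field of rational functions. Some minor of that order is a nonzero polynomial, and it is nonzero at the Gaussian point with probability one. Hence $\hat G_k$ and $G_k$ have the same range. The same argument applies to $\hat G'_k$ and $G'_k$.

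Positive semidefinite matrices with equal ranges satisfy (3.3) for some finite $\alpha$. Lemma 3.4 now applies. By (3.12) the retained ranks are minimal, and by (3.13) the error is zero. ∎

## 5. Conclusion

The error bound of deterministic TT-rounding can be attained, up to a factor arbitrarily close to one, in polylogarithmic depth and with work cubic in the rank. When the mode size is at least comparable to the order, the work is that of the sequential algorithm up to logarithmic factors. This settles, in that regime, the question on parallelism across cores raised in [5]. The KRP sketches only transport residuals, so their width need not grow with the rank, and a deterministic test certifies the result.

Two questions remain. The first is whether approximate rounding with $n=O(1)$ admits polylogarithmic depth and $\tilde O(dr^3)$ work, as lossless rounding does. The second concerns floating-point arithmetic, where forming Gram matrices can limit the attainable accuracy to about the square root of the unit roundoff [6]. We have not analyzed rounding errors or run numerical experiments.

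## References

1. M. Agrawal, C. Saha, and N. Saxena, *Quasi-polynomial hitting-set for set-depth-Δ formulas*, STOC, 2013.
2. A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford, and S. Vadhan, *High-precision estimation of random walks in small space*, FOCS, 2020.
3. H. Al Daas, G. Ballard, and P. Benner, *Parallel algorithms for tensor train arithmetic*, SIAM J. Sci. Comput., 44 (2022).
4. H. Al Daas, G. Ballard, P. Cazeaux, E. Hallman, A. Międlar, M. Pasha, T. W. Reid, and A. K. Saibaba, *Randomized algorithms for rounding in the tensor-train format*, SIAM J. Sci. Comput., 45 (2023).
5. H. Al Daas, G. Ballard, L. Grigori, M. Martinez Aguilar, A. K. Saibaba, and B. D. Verma, *Adaptive randomized tensor train rounding using Khatri-Rao products*, arXiv:2511.03598, 2025.
6. H. Al Daas, G. Ballard, and L. Manning, *Parallel tensor train rounding using Gram SVD*, IPDPS, 2022.
7. T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh, *Oblivious sketching of high-degree polynomial kernels*, SODA, 2020.
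8. R. P. Brent and H. T. Kung, *A regular layout for parallel adders*, IEEE Trans. Comput., C-31 (1982).
9. C. Camaño, E. N. Epperly, R. A. Meyer, and J. A. Tropp, *Linear algebra at exponential scale via tensor network dimension reduction*, arXiv:2606.15350, 2026.
10. P. Cazeaux, M.-S. Dupuy, and R. Figueroa Justiniano, *Linear-scaling tensor train sketching*, arXiv:2603.11009, 2026.
11. L. Chen, W. M. Hoza, X. Lyu, A. Tal, and H. Wu, *Weighted pseudorandom generators via inverse analysis of random walks and shortcutting*, FOCS, 2023.
12. G. Cohen, D. Doron, O. Renard, O. Sberlo, and A. Ta-Shma, *Error reduction for weighted PRGs against read once branching programs*, CCC, 2021.
13. R. D. Falgout, S. Friedhoff, T. V. Kolev, S. P. MacLachlan, and J. B. Schroder, *Parallel time integration with multigrid*, SIAM J. Sci. Comput., 36 (2014).
14. S. Foderà, M. K. Ritter, H. Shinaoka, and J. von Delft, *Parallelized contraction of tensor trains or matrix product operators*, arXiv:2606.23274, 2026.
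15. M. A. Forbes, R. Saptharishi, and A. Shpilka, *Hitting sets for multilinear read-once algebraic branching programs, in any order*, STOC, 2014.
16. L. Grasedyck, *Hierarchical singular value decomposition of tensors*, SIAM J. Matrix Anal. Appl., 31 (2010).
17. L. Grasedyck and C. Löbbert, *Distributed hierarchical SVD in the hierarchical Tucker format*, Numer. Linear Algebra Appl., 25 (2018).
18. R. E. Ladner and M. J. Fischer, *Parallel prefix computation*, J. ACM, 27 (1980).
19. J.-L. Lions, Y. Maday, and G. Turinici, *Résolution d'EDP par un schéma en temps «pararéel»*, C. R. Acad. Sci. Paris Sér. I, 332 (2001).
20. I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput., 33 (2011).
21. E. Pyne and S. Vadhan, *Pseudodistributions that beat all pseudorandom generators*, CCC, 2021.
22. E. M. Stoudenmire and S. R. White, *Real-space parallel density matrix renormalization group*, Phys. Rev. B, 87 (2013).
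23. J. Wacker, M. Kanagawa, and M. Filippone, *Improved random features for dot product kernels*, J. Mach. Learn. Res., 25 (2024).
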